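# A SHORT PROOF OF LEPSKI'S THEOREMS ON RANDOM NORMALIZING FACTORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lepski (1997) found the optimal random normalizing factor for estimating a bounded Hölder function in white Gaussian noise under $L_2$-loss, given a parametric hypothesis or a hypothesis of higher smoothness. We give short self-contained proofs of both theorems, for his procedures and with constants no larger than his. The upper bound comes from completing a square, and the lower bound from two applications of the Cauchy–Schwarz inequality. The proofs cover every power $q>0$ of the loss and all levels $\varepsilon^a\le\alpha_\varepsilon\le1-\delta$. As in the original, the parametric family is Hölder in a compact parameter and, for the lower bound, has a member whose Hölder constant is less than the radius of the ball. Two slips in the 1997 statement are corrected: this member must not be a constant equal to plus or minus the uniform bound, and the risk constant must be computed from $\limsup\alpha_\varepsilon$. Examples show that neither correction can be omitted.

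## 1. Introduction

Suppose that we observe
$$dX(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad 0\le t\le1,$$
where $w$ is a standard Wiener process. All limits are taken as $\varepsilon\to0$. The norm and scalar product of $L_2[0,1]$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For $\beta=m+\tau$, with an integer $m\ge0$ and $0<\tau\le1$, let $H(\beta,Q)$ consist of the functions satisfying $|f^{(m)}(t)-f^{(m)}(t')|\le Q|t-t'|^\tau$ on $[0,1]$. The unknown function lies in
$$\Sigma=H(\beta,Q)\cap\{f:\|f\|_\infty\le L\},\qquad Q,L>0,$$
where the minimax rate is $\varphi_\varepsilon(\beta)=\varepsilon^{2\beta/(2\beta+1)}$. Lepski (1997) proposed to test a hypothesis $f\in\Sigma_0\subset\Sigma$ and to announce a better accuracy when it is accepted. The announcement must be valid on all of $\Sigma$.

**1.1. Minimax risks with random normalizing factor.** Fix $a>0$, $0<\delta<1$ and levels $\alpha_\varepsilon$ such that, for all small $\varepsilon$,
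$$\varepsilon^a\le\alpha_\varepsilon\le1-\delta. \tag{1.1}$$
A *random normalizing factor* (r.n.f.) is a statistic $\varrho_\varepsilon$ with two values, $\varphi_\varepsilon(\beta)$ and a smaller number $a_\varepsilon>0$. It belongs to the class $\Omega$ if
$$\sup_{f\in\Sigma_0}\mathbf P_f\{\varrho_\varepsilon=\varphi_\varepsilon(\beta)\}\le\alpha_\varepsilon(1+o(1)).$$
For $q>0$, the risk of an estimator $\tilde f$ is
$$R_\varepsilon(\tilde f,\varrho_\varepsilon)=\sup_{f\in\Sigma}\mathbf E_f\big(\varrho_\varepsilon^{-1}\|\tilde f-f\|\big)^q .$$

**Definition 1** (Lepski). *An r.n.f. $\hat\varrho_\varepsilon\in\Omega$ with smaller value $\phi_\varepsilon$ is optimal, and an estimator $f^*_\varepsilon$ is $\alpha_{(\cdot)}$-adaptive, if*

1. *$\limsup R_\varepsilon(f_\varepsilon^*,\hat\varrho_\varepsilon)$ has a finite bound that does not depend on the levels;*
2. *$\inf_{\tilde f}R_\varepsilon(\tilde f,\varrho_\varepsilon)\to\infty$ for every $\varrho_\varepsilon\in\Omega$ with $a_\varepsilon=o(\phi_\varepsilon)$.*

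The main result of Lepski (1997), his Theorem 1, states that for a parametric hypothesis satisfying the assumptions of Section 3.1 the optimal $\phi_\varepsilon$ is
$$\psi=(\varepsilon^4\ell)^{\beta/(4\beta+1)},\qquad\text{where }\ \ell=\ln(1/\alpha_\varepsilon).$$
His Theorem 2 treats a hypothesis of higher smoothness. Optimality is proved there for $q\ge2$ and $\alpha_\varepsilon\le2^{-5}$. We do not need these two restrictions.

**1.2. What is simplified.** In the upper bound, the difficulty is that the test and the estimator use the same data. The original proof divides the error into a logarithmic number of shells, removes an exceptional event, and estimates four parts of the risk separately. We solve the inequality that defines the test for the error. This gives the pathwise bound (4.5), valid on the whole acceptance event, and it remains only to integrate it.

In the lower bound, the original proof runs a coordinate-by-coordinate Bayes argument inside the acceptance event. This needs truncated likelihood ratios, mixtures with one coordinate removed, and a Neyman–Pearson step. We show that, on the same kind of hypercube, every estimator fails with probability tending to one. Failure and acceptance can then be treated separately and joined by a union bound.

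## 2. Relations to confidence sets and to hypothesis testing

Random normalizing factors were developed further by Hoffmann and Lepski (2002). They are closely tied to adaptive confidence balls; see Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), and Bull and Nickl (2013).

The shortest related upper bounds that we know rely on independence. Baraud (2004) obtains it by restricting to linear hypotheses. Robins and van der Vaart (2006) obtain it by splitting the observation, which changes the procedure and doubles the noise variance. They then solve a quadratic inequality for the error, as we do. Neither argument covers Lepski's procedure for a nonlinear family.

Lower bounds for confidence balls are often reduced to lower bounds for tests, whose dependence on the level is known; see Kim (2026). The direct reduction does not suffice here. Turning $(\tilde f,\varrho_\varepsilon)$ into a test adds to $\alpha_\varepsilon$ the probability that $\tilde f$ misses the null function by a multiple of $\psi$. A bounded risk controls this probability only by $O((a_\varepsilon/\psi)^q)$, which may be far larger than $\alpha_\varepsilon$. The factor $\ell$ is then lost.

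The individual tools used below are known; our contribution is the shorter route through them.

- The procedures, the net in the parameter set and the hypercube are those of Lepski (1997).
- Normalizing a cross term by the size of the error is a standard device for least squares; see van de Geer (2000).
- Lemma 1 is the chi-square calculation of Laurent and Massart (2000).
- Lemma 2(a) is the second moment method of Ingster (1993). Lemma 2(b) is a chi-square form of Fano's inequality; see Chen, Guntuboyina and Zhang (2016).
- Testing and estimation bounds on hypercubes are also both used by Cai and Low (2006).

All statements attributed to Lepski refer to the 1997 text. We have not compared it with the journal version, Lepski (1999).

## 3. White Gaussian Noise Model

We describe Lepski's procedures without coordinates. Let $V\subset L_2[0,1]$ have a finite orthonormal basis $(e_i)$, and let $\Pi_V$ be the orthogonal projector onto $V$. Then
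$$X_V=\sum_ie_i\int_0^1e_i\,dX=\Pi_Vf+\varepsilon\xi_V,$$
where $\xi_V$ is a standard Gaussian vector in $V$.

Let $V_{N,j}$ be the space of piecewise polynomials of degree at most $j$ on $N$ equal intervals. Its dimension is $(j+1)N$. Taylor's formula at the midpoints of the intervals gives
$$\|f-\Pi_{V_{N,j}}f\|\le\frac Q{m!}(2N)^{-\beta},\qquad f\in H(\beta,Q),\quad j\ge m. \tag{3.1}$$

Put
$$N(\beta,Q)=\Big\lfloor\Big(\frac{2\beta Q}{\varepsilon\,m!\sqrt{m+1}}\Big)^{\frac2{2\beta+1}}\Big\rfloor,\qquad C(\beta,Q)=\frac{2\beta+1}{(2\beta)^{\frac{2\beta}{2\beta+1}}}\Big(\frac{(m+1)^\beta Q}{m!}\Big)^{\frac1{2\beta+1}}.$$
The estimator used after a rejection is $\hat f_{\beta,Q}=X_{V_{N(\beta,Q),m}}$. Substitution shows that
$$\frac Q{m!}N(\beta,Q)^{-\beta}\sim\frac{C(\beta,Q)}{2\beta+1}\varphi_\varepsilon(\beta),\qquad\varepsilon\sqrt{(m+1)N(\beta,Q)}\sim\frac{2\beta\,C(\beta,Q)}{2\beta+1}\varphi_\varepsilon(\beta). \tag{3.2}$$

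Each test depends on a degree $j\ge m$ and a tuning constant $z>0$. Let $\alpha=\limsup\alpha_\varepsilon$ and $\kappa=1/\ln(1/\alpha)$, with $\kappa=0$ if $\alpha=0$. Define
$$\lambda=\frac{(4(j+1))^{1/4}}z,\qquad h_z(x)=\lambda\big(1+\sqrt{\kappa x}\big)^{1/2}+\frac Q{m!}z^{4\beta},\quad x\ge0.$$
The number $N$ of intervals used by a test will satisfy $N\le z^{-4}\psi^{-1/\beta}$ and $N\sim z^{-4}\psi^{-1/\beta}$. Since $\psi^{4+1/\beta}=\varepsilon^4\ell$, this implies
$$N^{-\beta}\sim z^{4\beta}\psi,\qquad2\varepsilon^2\sqrt{d\ell}\le\lambda^2\psi^2\quad\text{for }d\le(j+1)N. \tag{3.3}$$

**3.1. Hypothesis on parametric subfamily.** Let $\Sigma_0=\{f_\vartheta:\vartheta\in\Theta\}$. The assumptions are as follows.

**A1.** $\Theta$ is a nonempty compact subset of $\mathbf R^s$.

**A2.** For some $\nu,L_\nu>0$ and all $\vartheta,\vartheta'\in\Theta$, we have $\|f_\vartheta-f_{\vartheta'}\|_\infty\le L_\nu|\vartheta-\vartheta'|^\nu$.

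**A3.** $\Sigma_0\subset\Sigma$.

**A4.** Some $f_0\in\Sigma_0$, other than the constants $L$ and $-L$, lies in $H(\beta,Q_1)$ with $Q_1<Q$.

Take $j=m$, $N=\lfloor z^{-4}\psi^{-1/\beta}\rfloor$, $V=V_{N,m}$ and $d=\dim V$. Let $\hat\vartheta$ be a measurable minimizer of $\|X_V-\Pi_Vf_\vartheta\|$. It exists because the criterion is measurable in the data and continuous on a compact parameter set (Jennrich (1969)). Put
$$\hat d=\|X_V-\Pi_Vf_{\hat\vartheta}\|^2-\varepsilon^2d,\qquad\mathcal A=\{\hat d\le\lambda^2\psi^2\},$$
$$(f_\varepsilon^*,\hat\varrho_\varepsilon)=\begin{cases}(\Pi_Vf_{\hat\vartheta},\ \psi)&\text{on }\mathcal A,\\(\hat f_{\beta,Q},\ \varphi_\varepsilon(\beta))&\text{on }\mathcal A^c.\end{cases}$$
Lepski takes for $z$ a value $Z_0$ that attains the outer infimum in
$$G_\alpha=\inf_{z>0}\ \inf_{0<u<1}\ \sum_{i=0}^\infty h_z\big((i+1)\ln(1/u)\big)^q\,u^i .$$

**Theorem 1.** *Assume (1.1) and* **A1–A3**, *and let $q>0$, $z>0$. Then $\hat\varrho_\varepsilon\in\Omega$ and*
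$$\limsup R_\varepsilon(f_\varepsilon^*,\hat\varrho_\varepsilon)\le\int_0^\infty\max\{C(\beta,Q),h_z(x)\}^q\,e^{-x}\,dx. \tag{3.4}$$
*For $z=Z_0$, the right side is at most Lepski's constant $M^*=C(\beta,Q)^q+G_\alpha$. If* **A4** *also holds, then $\hat\varrho_\varepsilon$ is optimal and $f^*_\varepsilon$ is $\alpha_{(\cdot)}$-adaptive.*

**Remark 1.** The 1997 statement does not exclude $f_0\equiv\pm L$, although its formula (6.43) needs room to perturb $f_0$ in both directions. It also defines $\alpha$ as $\liminf\alpha_\varepsilon$, which agrees with our definition whenever the levels converge. The Appendix shows that the literal statement is false on both counts.

**3.2. Hypothesis on smoothness.** Let $\Sigma_0=H(\gamma,P)\cap\Sigma$ with $\gamma>\beta$ and $P>0$. Now $j$ is the largest integer smaller than $\gamma$.

Put $\tilde N=N(\gamma,P)$, and let $N$ be the largest multiple of $\tilde N$ not exceeding $z^{-4}\psi^{-1/\beta}$. This rounding provides the divisibility assumed in the original. Since $2/(2\gamma+1)<4/(4\beta+1)$, we have $\tilde N=o(N)$, and (3.3) holds.

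Let $V=V_{N,j}$ and $\tilde V=V_{\tilde N,j}\subset V$. Let $U$ be the orthogonal complement of $\tilde V$ in $V$, and let $d=\dim U$. Put
$$\hat d=\|X_U\|^2-\varepsilon^2d,\qquad\mathcal A=\{\hat d\le\lambda^2\psi^2+b^2\},$$
$$b=\frac{C(\gamma,P)}{2\gamma+1}\varphi_\varepsilon(\gamma)+\frac P{j!}z^{4\gamma}\varepsilon^{\frac{4\gamma}{4\beta+1}}\sim\frac{C(\gamma,P)}{2\gamma+1}\varphi_\varepsilon(\gamma).$$
Let $\phi_\varepsilon=\varphi_\varepsilon(\gamma)$ if $\gamma<2\beta$, and $\phi_\varepsilon=\psi$ otherwise. The pair $(f_\varepsilon^*,\hat\varrho_\varepsilon)$ equals $(X_{\tilde V},\phi_\varepsilon)$ on $\mathcal A$ and $(\hat f_{\beta,Q},\varphi_\varepsilon(\beta))$ on $\mathcal A^c$.

**Theorem 2.** *Assume (1.1), and let $q>0$, $z>0$. Then $\hat\varrho_\varepsilon$ is optimal, $f^*_\varepsilon$ is $\alpha_{(\cdot)}$-adaptive, and $\limsup R_\varepsilon(f^*_\varepsilon,\hat\varrho_\varepsilon)\le C(\beta,Q)^q+M$, where*
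$$M=\begin{cases}C(\gamma,P)^q,&\gamma<2\beta,\\[2pt]\int_0^\infty\big(h_z(x)+\kappa^{\beta/(4\beta+1)}C(\gamma,P)\big)^qe^{-x}\,dx,&\gamma=2\beta,\\[2pt]\sup_{x\ge0}h_z(x)^qe^{-x},&\gamma>2\beta.\end{cases}$$

Lepski's constants are obtained by taking for $z$ a minimizer $Z_1$ of the last expression. For $\gamma=2\beta$ he states the constant only when $\alpha=0$.

**Remark 2.** These bounds are uniform in the levels, as Definition 1 requires. Indeed, $h_z(x)\le h_z(0)(1+\sqrt{\kappa x})^{1/2}$, and (1.1) bounds $\kappa$ in terms of $\delta$. For $z=Z_0$ or $Z_1$, the number $h_z(0)^q$ is at most the minimized quantity, which is nondecreasing in $\kappa$.

## 4. Proofs of Theorems 1 and 2

We write $o_*(1)$ for a random variable all of whose absolute moments tend to zero, uniformly in $f\in\Sigma$. Such a term can be dropped from an asymptotic upper bound on a $q$-th moment, because
$$(x+y)^q\le(1+\eta)^qx^q+(1+1/\eta)^qy^q\qquad(x,y\ge0,\ \eta>0).$$
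Constants denoted by $K$, with or without an index, do not depend on $\varepsilon$ or $f$.

**4.1. Proof of Theorem 1.** We use two lemmas, which are proved after the theorem.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector of dimension $d$. Put $S=\|\xi\|^2-d$, $S_-=\max(-S,0)$ and $T=S_-^2/(4d)$.*

*(a) $\mathbf P\{T\ge x\}\le e^{-x}$ for all $x\ge0$.*

*(b) If $d\to\infty$ and $\ell^3/d\to0$, then $\mathbf P\{S>2\sqrt{d\ell}\}\le\alpha_\varepsilon(1+o(1))$.*

*(c) If $d\to\infty$, then $\|\xi\|/\sqrt d=1+o_*(1)$.*

Part (b) applies to both tests, since $d$ exceeds a positive power of $1/\varepsilon$ and $\ell\le a\ln(1/\varepsilon)$.

**Lemma 2.** *Let $f_0\in L_2[0,1]$, let $e_1,\dots,e_k$ be orthonormal, and let $r>0$. For $v\in\{-1,1\}^k$ put*
$$f_v=f_0+\frac r{\sqrt k}\sum_{i=1}^kv_ie_i,\qquad\sigma=\frac r{\varepsilon\sqrt k}.$$
*Write $\mathbf P_v$ and $\mathbf P_0$ for the laws of $X$ under $f_v$ and $f_0$, and $\operatorname{Av}$ for the average over $v$.*

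*(a) For every event $B$, $\ \operatorname{Av}\mathbf P_v(B)\le\mathbf P_0(B)^{1/2}e^{k\sigma^4/4}$.*

*(b) If $\sigma\le1/4$, then for every estimator $\tilde f$, $\ \operatorname{Av}\mathbf P_v\{\|\tilde f-f_v\|\le r/2\}\le e^{-k/32}$.*

4.1.1. *Proof of the theorem.* Let $\xi=\xi_V$, and define $S$ and $T$ as in Lemma 1.

**I (Upper bound). 1.** Suppose that $f\in\Sigma_0$. By the choice of $\hat\vartheta$,
$$\hat d\le\|X_V-\Pi_Vf\|^2-\varepsilon^2d=\varepsilon^2S.$$
By (3.3), rejection implies $S>2\sqrt{d\ell}$. Hence $\hat\varrho_\varepsilon\in\Omega$ by Lemma 1(b).

**2.** Now let $f\in\Sigma$. From (3.1), (3.2) and Lemma 1(c),
$$\|\hat f_{\beta,Q}-f\|\le\varphi_\varepsilon(\beta)\big(C(\beta,Q)+o_*(1)\big). \tag{4.1}$$
To bound the loss on $\mathcal A$, put $g_\vartheta=\Pi_V(f-f_\vartheta)$ and $g=g_{\hat\vartheta}$. Then
$$\hat d=\|g\|^2+2\varepsilon\langle g,\xi\rangle+\varepsilon^2S. \tag{4.2}$$

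By **A1** and **A2**, there are nonrandom points $\vartheta_1,\dots,\vartheta_n$, with $n\le\varepsilon^{-K}$, such that every $g_\vartheta$ is within $\varepsilon/\sqrt d$ of some $g_{\vartheta_i}$. Write $\langle g_{\vartheta_i},\xi\rangle=\|g_{\vartheta_i}\|\zeta_i$ with $\zeta_i\sim\mathcal N(0,1)$. Comparing $g$ with the nearest $g_{\vartheta_i}$ gives
$$|\langle g,\xi\rangle|\le(\|g\|+\varepsilon)W,\qquad W=\max_{i\le n}|\zeta_i|+\|\xi\|/\sqrt d. \tag{4.3}$$
Bounding the maximum of the $p$-th powers by their sum, we get $\mathbf EW^p\le K_p\,\varepsilon^{-K}$ for every $p$, with $K$ independent of $p$. Also $\varepsilon/\psi=O(\varepsilon^{1/(4\beta+1)})$. Thus $\mathbf E(\varepsilon W/\psi)^p\to0$ for all large $p$, and therefore for all $p$. That is, $\varepsilon W/\psi=o_*(1)$.

Insert (4.3) into (4.2) and complete the square. On $\mathcal A$ we obtain
$$(\|g\|-\varepsilon W)^2\le\lambda^2\psi^2+\varepsilon^2S_-+\varepsilon^2(W+1)^2,$$
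so that
$$\|g\|\le(\lambda^2\psi^2+\varepsilon^2S_-)^{1/2}+\varepsilon(2W+1).$$
By (3.3), $\varepsilon^2S_-=2\varepsilon^2\sqrt{dT}\le\lambda^2\psi^2\sqrt{T/\ell}$. Moreover, $1/\ell\le\kappa+o(1)$, and $T$ has bounded moments by Lemma 1(a). Together with (3.1) and (3.3), this gives
$$(\lambda^2\psi^2+\varepsilon^2S_-)^{1/2}+\|f-\Pi_Vf\|\le\psi\big(h_z(T)+o_*(1)\big). \tag{4.4}$$
Consequently
$$\|f_\varepsilon^*-f\|\le\|g\|+\|f-\Pi_Vf\|\le\psi\big(h_z(T)+o_*(1)\big)\qquad\text{on }\mathcal A. \tag{4.5}$$

By (4.1) and (4.5), the normalized loss is always at most $\max\{C(\beta,Q),h_z(T)\}+o_*(1)$. The function $h_z$ is nondecreasing, and by Lemma 1(a) the variable $T$ is stochastically smaller than a standard exponential variable. This proves (3.4).

Finally, for any $0<u<1$, cutting the half-line at the points $i\ln(1/u)$ gives
$$\int_0^\infty h_z(x)^qe^{-x}\,dx\le\sum_{i=0}^\infty h_z\big((i+1)\ln(1/u)\big)^qu^i .$$
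So for $z=Z_0$ the right side of (3.4) is at most $C(\beta,Q)^q+G_\alpha$.

**II (Lower bound).** Take $f_0$ from **A4**. By continuity, $|f_0|\le L'<L$ on some interval $[t_0,t_0+\omega]\subset[0,1]$ with $\omega>0$. Fix an infinitely differentiable $F$ with support in $(0,1)$ and $\|F\|=1$. In Lemma 2 take
$$e_i(t)=\sqrt{k/\omega}\;F\big(k(t-t_0)/\omega-i+1\big),\qquad i=1,\dots,k.$$
The supports are disjoint, so the derivative of $f_v-f_0$ of any order $p\ge0$ is bounded by $K_p\,rk^p$. The increment of its $m$-th derivative between $t$ and $t'$ is therefore at most
$$Krk^m\min(1,k|t-t'|)\le Krk^\beta|t-t'|^\tau. \tag{4.6}$$
Hence, for a small enough constant $0<c\le1$, all the $f_v$ lie in $\Sigma$ whenever $r\le ck^{-\beta}$.

Choose $k=\lceil\psi^{-1/\beta}\rceil$ and $r=ck^{-\beta}\sim c\psi$. Then
$$k\sigma^4=c^4k^{-4\beta-1}\varepsilon^{-4}\le\ell,\qquad\sigma^4\le\ell/k\to0.$$
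Let $\varrho_\varepsilon\in\Omega$. Since $f_0\in\Sigma_0$, Lemma 2(a) gives
$$\operatorname{Av}\mathbf P_v\{\varrho_\varepsilon=\varphi_\varepsilon(\beta)\}\le\alpha_\varepsilon^{1/2}e^{\ell/4}(1+o(1))\le(1-\delta)^{1/4}+o(1). \tag{4.7}$$
By (4.7), Lemma 2(b) and the union bound, uniformly in $\tilde f$,
$$\begin{aligned}R_\varepsilon(\tilde f,\varrho_\varepsilon)&\ge\Big(\frac r{2a_\varepsilon}\Big)^q\operatorname{Av}\mathbf P_v\{\varrho_\varepsilon=a_\varepsilon,\ \|\tilde f-f_v\|>r/2\}\\&\ge\Big(\frac r{2a_\varepsilon}\Big)^q\big(1-(1-\delta)^{1/4}-o(1)\big).\end{aligned} \tag{4.8}$$
This tends to infinity if $a_\varepsilon=o(\psi)$. ∎

4.1.2. *Proof of Lemma 1.* For $t<1/2$,
$$\ln\mathbf Ee^{tS}=-d\Big(t+\frac12\ln(1-2t)\Big)=d\int_0^t\frac{2y}{1-2y}\,dy\le\frac{t^2d}{1-2\max(t,0)}.$$
Markov's inequality with $t=-\sqrt{x/d}$ gives $\mathbf P\{S\le-2\sqrt{xd}\}\le e^{-x}$, which proves (a).

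With $t=\sqrt{\ell/d}$ it gives $\mathbf P\{S>2\sqrt{d\ell}\}\le\alpha_\varepsilon\exp\{2t\ell/(1-2t)\}$. Here $t\to0$ and $t\ell\to0$, which proves (b).

The values $t=\pm1/\sqrt d$ show that $S/\sqrt d$ has bounded moments. Since $|\|\xi\|-\sqrt d|\le|S|/\sqrt d$, part (c) follows. ∎

4.1.3. *Proof of Lemma 2.* The likelihood ratio $\Lambda_v=d\mathbf P_v/d\mathbf P_0$ equals $\exp(\sigma\,v\cdot\zeta-k\sigma^2/2)$, where $\zeta$ is standard Gaussian in $\mathbf R^k$ under $\mathbf P_0$. Hence $\mathbf E_0\Lambda_v\Lambda_{v'}=\exp(\sigma^2\,v\cdot v')$. For every vertex $v'$ and every real $t$,
$$\operatorname{Av}e^{t\,v\cdot v'}=(\cosh t)^k\le e^{kt^2/2}. \tag{4.9}$$

(a) By (4.9) with $t=\sigma^2$, we have $\mathbf E_0(\operatorname{Av}\Lambda_v)^2\le e^{k\sigma^4/2}$. Apply the Cauchy–Schwarz inequality to $\mathbf E_0[I_B\operatorname{Av}\Lambda_v]$.

(b) We have $\|f_v-f_{v'}\|^2=2r^2(1-v\cdot v'/k)$. So if a ball of radius $r/2$ contains $f_{v'}$, every $f_v$ in it satisfies $v\cdot v'\ge k/2$. By Markov's inequality and (4.9) with $t=1/2$, any such ball contains at most a fraction $e^{-k/8}$ of the vertices. The Cauchy–Schwarz inequality in the pair $(v,X)$ now gives
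$$\big(\operatorname{Av}\mathbf E_0\Lambda_vI\{\|\tilde f-f_v\|\le r/2\}\big)^2\le\big(\operatorname{Av}\mathbf E_0\Lambda_v^2\big)\,e^{-k/8}=e^{k\sigma^2-k/8}\le e^{-k/16}.\qquad∎$$

**4.2. Proof of Theorem 2.** Take $\xi=\xi_U$ and $g=\Pi_Uf$, and define $S$ and $T$ as in Lemma 1. Identity (4.2) holds again. Now $g$ is not random, so $\langle g,\xi\rangle=\|g\|\zeta$ with $\zeta\sim\mathcal N(0,1)$.

**I (Upper bound). 1.** For $f\in\Sigma_0$, relations (3.1) and (3.2), applied to $H(\gamma,P)$, give
$$\|g\|\le\|f-\Pi_{\tilde V}f\|\le2^{-\gamma}b\,(1+o(1)).$$
Since $\hat d\le(\|g\|+\varepsilon|\zeta|)^2+\varepsilon^2S$, rejection implies that $S>2\sqrt{d\ell}$ or $\varepsilon|\zeta|>b-\|g\|$. The second event has probability $o(\varepsilon^a)$, because $b/\varepsilon$ grows like a power of $1/\varepsilon$. By Lemma 1(b), $\hat\varrho_\varepsilon\in\Omega$.

**2.** By (4.1), the event $\mathcal A^c$ contributes at most $C(\beta,Q)^q+o(1)$ to the risk. On $\mathcal A$, completing the square gives
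$$\|g\|\le(\lambda^2\psi^2+\varepsilon^2S_-)^{1/2}+b+2\varepsilon|\zeta|.$$
Since $f-\Pi_{\tilde V}f=(f-\Pi_Vf)+g$, inequality (4.4) yields
$$\|f-\Pi_{\tilde V}f\|\le\psi\big(h_z(T)+o_*(1)\big)+b\qquad\text{on }\mathcal A. \tag{4.10}$$
Add $\varepsilon\|\xi_{\tilde V}\|$, and use (3.2) and Lemma 1(c). On $\mathcal A$,
$$\|X_{\tilde V}-f\|\le\psi\big(h_z(T)+o_*(1)\big)+\varphi_\varepsilon(\gamma)\big(C(\gamma,P)+o_*(1)\big). \tag{4.11}$$

**a.** If $\gamma<2\beta$, then $\psi=o(\varphi_\varepsilon(\gamma))$, and (4.11) gives the stated $M$.

**b.** If $\gamma=2\beta$, then $\varphi_\varepsilon(\gamma)/\psi=\ell^{-\beta/(4\beta+1)}\le\kappa^{\beta/(4\beta+1)}+o(1)$. The stated $M$ follows from (4.11) and Lemma 1(a).

**c.** If $\gamma>2\beta$, then $\varphi_\varepsilon(\gamma)=o(\psi)$. The normalized loss on $\mathcal A$ is at most $\Delta+o_*(1)$, where $\Delta=\|f-\Pi_{\tilde V}f\|/\psi$ is not random. It is therefore enough to bound $\Delta^q\,\mathbf P_f(\mathcal A)$.

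For every $y\ge0$ we have $y^q\,\mathbf P\{h_z(T)\ge y\}\le M$. To see this, apply Lemma 1(a) at the least $x\ge0$ with $h_z(x)\ge y$; if there is no such $x$, the probability is zero. By (4.10), $\Delta\le h_z(T)+Y$ on $\mathcal A$, where $0\le Y=o_*(1)$. Thus, for $0<\eta<1$,
$$\Delta^q\,\mathbf P_f(\mathcal A)\le\Delta^q\,\mathbf P\{h_z(T)\ge(1-\eta)\Delta\}+\Delta^q\,\mathbf P_f\{Y>\eta\Delta\}\le\frac M{(1-\eta)^q}+\frac{\mathbf E_fY^q}{\eta^q}.$$
Let $\varepsilon\to0$ and then $\eta\to0$.

**II (Lower bound).** For $\gamma\ge2\beta$, part II of Section 4.1.1 applies with $f_0=0$.

For $\gamma<2\beta$, use the same hypercube with $f_0=0$, $k=\lceil\varepsilon^{-2/(2\gamma+1)}\rceil$ and $r=ck^{-\gamma}\sim c\,\varphi_\varepsilon(\gamma)$. Then $\sigma\le c$. For a small enough $c\le1/4$, estimate (4.6), used with both $\beta$ and $\gamma$, shows that every $f_v$ lies in $\Sigma_0$. By the definition of $\Omega$, the left side of (4.7) is then at most $1-\delta+o(1)$. So (4.8) holds, and its right side tends to infinity if $a_\varepsilon=o(\varphi_\varepsilon(\gamma))$. ∎

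## 5. Appendix. The two corrections

**5.1. The constants $\pm L$ in A4.** Let $\beta<1/2$, $\alpha_\varepsilon=2^{-5}$, and let $\Sigma_0$ consist of the constant function $L$. All assumptions of the 1997 statement hold. The event
$$B=\Big\{L-\int_0^1dX\le\varepsilon\sqrt{2\ell}\Big\}$$
has probability at least $1-\alpha_\varepsilon$ under the hypothesis.

For $f\in\Sigma$, the function $g=L-f$ is nonnegative. Hence on $B$ we have $\|g\|_1\le\varepsilon Y$, where $Y=\sqrt{2\ell}+|w(1)|$. Averaging $g$ over an interval of length $\varepsilon^{1/(\beta+1)}$ that contains a point of maximum gives $\|g\|_\infty\le\varepsilon^{\beta/(\beta+1)}(Y+Q)$. Therefore, on $B$,
$$\|g\|^2\le\|g\|_1\|g\|_\infty\le a_\varepsilon^2\,Y(Y+Q),\qquad a_\varepsilon=\varepsilon^{\frac{2\beta+1}{2\beta+2}}.$$
Use the pair $(L,a_\varepsilon)$ on $B$ and $(\hat f_{\beta,Q},\varphi_\varepsilon(\beta))$ on $B^c$. Its r.n.f. lies in $\Omega$ and its risk is bounded. But $a_\varepsilon=o(\psi)$ because $\beta<1/2$, so $\psi$ is not optimal.

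**5.2. The upper limit of the levels.** Let $\Sigma_0=\{0\}$. Let $\alpha_\varepsilon=2^{-5}$ along a sequence tending to zero, and $\alpha_\varepsilon=\varepsilon$ for all other small $\varepsilon$. If $Z_0$ and $M^*$ are computed from $\liminf\alpha_\varepsilon=0$, then $Z_0$ does not depend on $q$, and $M^*\le2K^q$ with $K>0$ independent of $q$.

Take $f\equiv2K\psi$, which lies in $\Sigma$ for small $\varepsilon$. By (4.2) and the central limit theorem, $\hat d/\psi^2$ has a nondegenerate normal limit along the chosen sequence. Hence $\mathbf P_f(\mathcal A)\to p_0>0$ along it, with $p_0$ independent of $q$. On $\mathcal A$ the normalized loss equals $2K$. The upper limit of the risk is thus at least $p_0(2K)^q$, which exceeds $M^*$ for large $q$.
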